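\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\ain}{\alpha^{\mathrm{in}}}
\newcommand{\aout}{\alpha^{\mathrm{out}}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Exact Per-Flow Backlog Bounds in FIFO Sink Trees under Sub-Additive Arrival Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Per-Flow Backlog Bounds in FIFO Sink Trees}
\institute{}
\maketitle

\begin{abstract}
Network Calculus (NC) bounds the backlog of a flow at a FIFO server through a family of residual service curves. Wildberger, Hamscher and Schmitt found the best member of this family for one server with piecewise-linear (PWL) concave arrival curves and a PWL convex service curve. In this paper, we determine the true worst case, for a whole sink tree and for all flows jointly. We consider stable fluid sink trees of FIFO servers without limits on link speeds. Arrival curves are sub-additive and left-continuous, and min-plus service curves are non-decreasing and continuous at zero.
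We show that one sweep from the leaves to the root decides exactly whether given per-flow backlog thresholds can be exceeded at the same time. For a single flow, the sweep yields the optimal parameters of the nested residual service curves, and the resulting bound equals the worst-case backlog. For PWL concave arrival curves and PWL convex service curves, a linear program of polynomial size describes the closure of the set of attainable backlog vectors. At one server with aggregated cross traffic, it gives the exact per-flow backlog in linear time. Finally, for finite non-zero convex service curves, per-flow queues at the root of a tree of depth $H$ need at most $H+1$ times the aggregate backlog bound, and this factor is best possible.

\keywords{Network Calculus \and FIFO Scheduling \and Backlog Bound \and Sink Tree}
\end{abstract}

\section{Introduction}

Flows that are served in First-In First-Out (FIFO) order often keep their data in separate buffers. A buffer may belong to one flow or to a group of flows, and its size must cover the largest backlog that these flows can build up together. Network Calculus (NC) \cite{LBT,BBC} bounds the backlog of a flow of interest (foi) by means of the residual service curves \cite{Cruz}
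\[
\beta^1_\theta(t)=[\beta(t)-\alpha_2(t-\theta)]^+\wedge\delta_\theta(t),\qquad \theta\ge0,
\]
where $\beta$ is the service curve of the server and $\alpha_2$ constrains the cross traffic. Wildberger, Hamscher and Schmitt \cite[Thm.~19]{WHS} identified the $\theta$ with the smallest backlog bound when the arrival curves are piecewise-linear (PWL) concave and $\beta$ is PWL convex. Their theorem concerns one flow at one server, and it compares the members of the family with each other. It does not say how far the best member is from the worst case.

Several exact results are known. Cholvi et al.\ \cite{CEL} found the best output arrival curve at one constant-rate server with PWL concave inputs. Ghiassi-Farrokhfal et al.\ \cite{GLB} obtained tight backlog bounds for constant-rate tandems with token-bucket flows and one-hop cross traffic. Closest to our setting, Lenzini et al.\ \cite{LMMS} showed that nested residual service curves give the worst-case \emph{delay} in sink trees with token-bucket arrival curves and rate-latency service curves. This fails in other tandems \cite{BLMS}. Scheffler \cite{Sch} recently extended the optimization of the parameters to shaped token buckets. For PWL concave and convex curves, Bouillard and Stea \cite{BS} compute exact delays in feed-forward FIFO networks, but with a mixed-integer program of exponential size. Its polynomial-size relaxation \cite{B22} gives upper bounds on delay and backlog. Exact backlogs of groups of flows in trees are known under arbitrary multiplexing, for token buckets and rate-latency curves \cite{B18}. We are not aware of an earlier description of the joint backlogs in FIFO sink trees, or of a tightness proof for per-flow backlog bounds in such trees under general curves.

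We study stable fluid sink trees with sub-additive arrival curves, min-plus service curves and no limit on link speeds; Section~\ref{sec:model} states the assumptions in full. Our contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:exact}, we give an exact test for whether several flows can exceed given backlog thresholds simultaneously (Thm.~\ref{thm:main}). We derive from it the optimal $\theta$ parameters of a flow and prove that their bound is the worst-case backlog (Thm.~\ref{thm:theta}). The theorem of \cite{WHS} corresponds to one server and PWL concave and convex curves.
\item For PWL concave and convex curves, Section~\ref{sec:lp} describes the whole backlog region by a linear program of polynomial size (Thm.~\ref{thm:lp}). At one server with aggregated cross traffic, the exact bound takes linear time, so the heuristic of \cite[Sect.~5]{WHS} is not needed for asymptotic efficiency.
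\item In Section~\ref{sec:penalty}, we prove a sharp bound on the segregation penalty for convex service curves (Thm.~\ref{thm:penalty}). This quantity was measured experimentally in \cite{WHS}.
\end{itemize}
The nested residual curves come from \cite{LMMS}, as does the idea of placing cross traffic just ahead of a tagged bit. Describing a worst case by dates that run backwards from the time of observation follows \cite{BS}.

\section{Network Calculus Background}\label{sec:bg}

A \emph{process} is a non-decreasing function $\R\to\R^+$ that vanishes up to some finite time. A \emph{curve} is a function $f:\R^+\to[0,\infty]$ with $f(0)=0$, extended by $0$ to negative arguments. We write $[x]^+=\max\{x,0\}$. The token bucket is $\gamma_{r,b}(t)=b+rt$ for $t>0$. The curve $\delta_T$ is $0$ on $[0,T]$ and $\infty$ afterwards.

\begin{defn}[Operators]
For curves $f,g$, with $f$ finite in $\oslash$ and $v$, let
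\begin{align*}
f\otimes g(t)&=\inf_{0\le s\le t}\{f(t-s)+g(s)\},\\
f\oslash g(t)&=\sup_{s\ge0}\{f(t+s)-g(s)\},\qquad v(f,g)=f\oslash g(0).
\end{align*}
For a process $A$, let $A\otimes g(t)=\inf_{s\ge0}\{A(t-s)+g(s)\}$.
\end{defn}

\begin{defn}[Arrival and Service Curves]
A process $A$ has arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. A system with input $A$ and output $D\le A$ offers the service curve $\beta$ if $D\ge A\otimes\beta$.
\end{defn}

The following facts are standard \cite{LBT,BBC}. They follow directly from the definitions and do not need monotone service curves.

\begin{thm}[Basic Bounds]\label{thm:basic}
If $A$ has arrival curve $\alpha$ and is offered $\beta$, then $A(t)-D(t-x)\le\alpha\oslash\beta(x)$ for all $t$ and $x\ge0$. In particular, $v(\alpha,\beta)$ bounds the backlog and $\alpha\oslash\beta$ bounds the output. Two systems in series that offer $\beta$ and $\beta'$ together offer $\beta\otimes\beta'$.
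\end{thm}

Two vectors are \emph{comparable} if one is componentwise at most the other. A system is \emph{FIFO} for a set $J$ of flows if the input vector $(A_i(s))_{i\in J}$ and the output vector $(D_i(t))_{i\in J}$ are comparable for all $s,t$.

\begin{lem}[Residual Service Curve \cite{Cruz}]\label{lem:fifo}
Let a system be FIFO for two flows and offer the curve $\beta$, not necessarily monotone, to their sum. If the second flow has the finite arrival curve $\alpha_2$, then for each $\theta\ge0$ the first flow is offered
\[
\beta\ominus_\theta\alpha_2(t):=[\beta(t)-\alpha_2(t-\theta)]^+\wedge\delta_\theta(t).
\]
\end{lem}

All lemmas are proved in the Appendix.

\section{System Model}\label{sec:model}

The servers form a finite tree directed towards a root $\rho$. Server $u$ has parent $p(u)$ and the set of children $C_u$. The subtree $T_u$ consists of $u$ and all servers upstream of it. The symbol $p(\rho)$ denotes the exit. The depth $H$ is the largest number of servers on a path to the exit.

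Each of the flows $1,\dots,m$ enters at some server and continues to the exit. Let $I_u$ be the set of flows entering at $u$, and let $J_u\neq\emptyset$ be the set of flows crossing $u$. For $i\in J_u$, the processes $A_i^u\ge D_i^u$ are the input and the output of flow $i$ at $u$, and $A_i^{p(u)}=D_i^u$ for $u\ne\rho$. We write $A_i=A_i^u$ for $i\in I_u$, and $A^u$, $D^u$ for the sums over $J_u$.

\begin{defn}[Trajectory]
A \emph{trajectory} is a family of such processes with the following properties.
\begin{enumerate}
\item $A_i$ has arrival curve $\alpha_i$. This curve is finite, non-decreasing, left-continuous, sub-additive and not identically zero. In particular, $\alpha_i>0$ on $(0,\infty)$.
\item $D^u\ge A^u\otimes\beta_u$. The curve $\beta_u$ is non-decreasing, and $\beta_u(0^+)=0$.
\item For every $u$ and every $w$ with $u\in T_w$, the system from the input of $u$ to the output of $w$ is FIFO for $J_u$.
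\end{enumerate}
\end{defn}

The first condition covers concave curves as well as staircases. For continuous processes, the third follows from FIFO at each single server, since every output vector then equals an earlier input vector. For processes with jumps, it says that data sent at the same instant keeps its order on a link. Our upper bounds allow jumps, while our worst cases are continuous. Data is fluid, and a server may be arbitrarily faster than its service curve.

Going from the leaves to the root, set
\[
\ain_u=\sum_{i\in I_u}\alpha_i+\sum_{w\in C_u}\aout_w,\qquad
\aout_u(x)=\ain_u\oslash\beta_u(x)\ \ (x>0),\qquad
Q_u=v(\ain_u,\beta_u).
\]
By Thm.~\ref{thm:basic}, $\ain_u$ and $\aout_u$ are arrival curves of $A^u$ and $D^u$, and $Q_u$ is the aggregate backlog bound at $u$. We assume throughout that the tree is \emph{stable}, meaning that all $\aout_u$ are finite.

The backlog of flow $i$ at the root and its backlog in the whole tree are
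\[
q_i(t)=A_i^\rho(t)-D_i^\rho(t)\quad\text{and}\quad \bar q_i(t)=A_i(t)-D_i^\rho(t)\ge q_i(t).
\]
The \emph{backlog region} $\mathcal Q$ is the closure of the set of vectors $q(t)$, over all trajectories and times. The worst-case backlog of flow $i$ is $q_i^*=\max_{q\in\mathcal Q}q_i$. Every $T_u$ is again a sink tree, so results about the root apply to every server.

\section{Derivation of Exact Backlog Bounds and Optimal $\theta$ Parameters}\label{sec:exact}

In this section, we fix thresholds $c\in(\R^+)^m$ and ask whether the backlogs can exceed them at time $0$. Call data \emph{old} if it has left the root by then. Because of FIFO, old data precedes all other data at every server. We give each server a parameter $\theta_u\ge0$, to be read as ``all old data has reached $u$ by time $-\theta_u$'', and we put $\theta_{p(\rho)}=0$.

For $i\in I_u$ and $y>\theta_u$, the old data of flow $i$ that entered after time $-y$ is then at most
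\begin{equation}\label{eq:e}
e_i(y)=\min\{\alpha_i(y-\theta_u),\ \alpha_i(y)-c_i\}.
\end{equation}
The second term leaves room for the backlog $c_i$. The next definition propagates these amounts through the tree.

\begin{defn}\label{def:W}
For $x\ge0$, a \emph{witness} for $(u,x)$ is a family $(x_w)_{w\in T_u}$ with $x_w>\theta_w$ and $x_w\ge x_{p(w)}$, where $x_{p(u)}:=x$. Its \emph{value} is
\begin{equation}\label{eq:value}
\sum_{w\in T_u}\Big(\sum_{i\in I_w}e_i(x_w)-\beta_w(x_w-x_{p(w)})\Big).
\end{equation}
Let $W_u(x)$ be the supremum of these values. The \emph{inputs} of $u$ are the functions $\alpha_i-c_i$ for $i\in I_u$ and $W_w$ for $w\in C_u$.
\end{defn}

The function $W_u$ depends only on the parameters and thresholds in $T_u$. Once $x_u=y$ is fixed, the subtrees of the children are independent, so
\begin{equation}\label{eq:rec}
W_u(x)=\sup_{y\ge x,\ y>\theta_u}\{g_u(y)-\beta_u(y-x)\},\qquad g_u=\sum_{i\in I_u}e_i+\sum_{w\in C_u}W_w.
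\end{equation}

\begin{lem}\label{lem:W}
\begin{enumerate}
\item[(a)] For $c=0$ and $\theta=0$, we have $W_u=\aout_u$ on $(0,\infty)$ and $W_u(0)=Q_u$. For all other $c$ and $\theta$, $W_u$ is no larger.
\item[(b)] $W_u(x)$ is non-decreasing in $x$ and lower semi-continuous in $(x,\theta,c)$.
\item[(c)] If all inputs of $u$ are positive on $(\theta_u,\infty)$, then so is $W_u$. If in addition $\theta_u=0$, then $W_u(0)\ge\varphi(0)$ for every input $\varphi$ of $u$.
\end{enumerate}
\end{lem}

\begin{defn}
A vector $\theta$ is \emph{ordered} if $\theta_u\ge\theta_{p(u)}$ for all $u$. An ordered vector is
\begin{itemize}
\item \emph{consistent} if all inputs of every server $u$ are positive on $(\theta_u,\infty)$;
\item \emph{strict} if $\theta_\rho>0$, if $\alpha_i(\theta_u)>c_i$ for all $u$ and $i\in I_u$, and if $W_u(\theta_{p(u)})>0$ whenever $\theta_u>\theta_{p(u)}$.
\end{itemize}
\end{defn}

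A consistent vector is produced by the following \emph{sweep}. It visits every server after its children, and \emph{step $u$} has two parts:
\begin{enumerate}
\item Set $\theta_u=\inf\{x\ge0:\text{all inputs of $u$ are positive at }x\}$.
\item For each $w\in T_u$ with $\theta_w<\theta_u$, raise $\theta_w$ to $\theta_u$.
\end{enumerate}
The second part reflects that old data must have passed all of $T_u\setminus\{u\}$ once it has reached $u$. We denote the final vector by $\theta(c)$.

\begin{lem}\label{lem:sweep}
Let $c_i<\sup\alpha_i$ for all $i$.
\begin{enumerate}
\item[(a)] After step $u$, the parameters on $T_u$ are finite and consistent on $T_u$.
\item[(b)] If $c_i=0$ for all $i\in J_u$, then they are all zero after step $u$.
\item[(c)] If step $u$ sets $\theta_u>0$, then one of the inputs used in its first part is at most $0$ at $\theta_u$.
\end{enumerate}
\end{lem}

The next two lemmas turn a parameter vector into a trajectory.

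\begin{lem}\label{lem:strict}
If $W_\rho(0)>0$ for some consistent vector, then a strict vector exists.
\end{lem}

\begin{lem}\label{lem:attain}
If a strict vector exists for $c$, then some continuous trajectory has $q(0)=\bar q(0)=c$.
\end{lem}

We can now state the main theorem.

\begin{thm}[Exact Backlog Test]\label{thm:main}
Consider a stable FIFO sink tree as in Section~\ref{sec:model} and a non-empty set $F$ of flows. Let $0\le c_i<\sup\alpha_i$ for all $i$, with $c_i=0$ for $i\notin F$. The following are equivalent:
\begin{enumerate}
\item[(i)] In some trajectory and at some time $t$, $\bar q_i(t)>c_i$ for all $i\in F$.
\item[(ii)] $W_\rho(0)>0$ for the vector $\theta(c)$ of the sweep.
\item[(iii)] $W_\rho(0)>0$ for some consistent vector.
\item[(iv)] For some $\varepsilon>0$, each of $c$ and $c+(\varepsilon,\dots,\varepsilon)$ is the root backlog vector $q(0)$ of a continuous trajectory.
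\end{enumerate}
\end{thm}

\begin{proof}
Lem.~\ref{lem:sweep}(a) gives (ii)$\Rightarrow$(iii). Under (iii), Lem.~\ref{lem:strict} provides a strict vector. By Lem.~\ref{lem:W}(b) it stays strict for slightly larger thresholds, so Lem.~\ref{lem:attain} gives (iv). Since $\bar q\ge q$, (iv) implies (i).

It remains to prove (i)$\Rightarrow$(ii). Shift time so that $t=0$, and choose $\varepsilon>0$ with $\bar q_i(0)\ge c_i+\varepsilon$ for $i\in F$. Let $L_i=D_i^\rho(0)$. For $x\ge0$, define
\[
G_i^u(x)=L_i-A_i^u(-x),\quad G^u=\sum_{i\in J_u}G_i^u,\quad Z^u(x)=\sum_{i\in J_u}\big(L_i-D_i^u(-x)\big).
\]
Each $G_i^u$ is non-decreasing. Causality gives $G_i^u(0)\le0$, and $G_i^w\le G_i^u$ for $w\in T_u$ and $i\in J_w$. By FIFO, if one of the numbers $G_i^u(x)$, $i\in J_u$, is negative, then none is positive. Moreover, $G^u=\sum_{i\in I_u}G_i^u+\sum_{w\in C_u}Z^w$. The arrival and service curves give
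\begin{align}
G_i^u(y)&\le\alpha_i(y)-\bar q_i(0)\qquad(i\in I_u),\label{eq:arr}\\
Z^u(x)&\le\sup_{y\ge x}\{G^u(y)-\beta_u(y-x)\}.\label{eq:srv}
\end{align}

Call $u$ \emph{safe} if $G_i^u(\theta_u)\le0$ for all $i\in J_u$. We first show that, if $\theta$ is consistent on $T_u$ and all servers of $T_u$ are safe, then
\begin{equation}\label{eq:weak}
G_i^u(y)\le e_i(y),\quad Z^w(y)\le W_w(y)\qquad(y>\theta_u,\ i\in I_u,\ w\in C_u),
\end{equation}
and $Z^u\le[W_u]^+$. We use induction from the leaves. Safety gives $G_i^u(y)\le A_i(-\theta_u)-A_i(-y)\le\alpha_i(y-\theta_u)$, which together with Eq.~\eqref{eq:arr} is the first inequality. The second holds because $Z^w\le[W_w]^+$ and $W_w(y)>0$. Hence $G^u\le g_u$ on $(\theta_u,\infty)$, while $G^u\le0$ on $[0,\theta_u]$. Eqs.~\eqref{eq:rec} and~\eqref{eq:srv} then give $Z^u\le[W_u]^+$.

Call a server \emph{marked} if a flow of $F$ crosses it. Call an input marked if it belongs to a flow of $F$ or to a marked child. We claim that after step $u$, all servers of $T_u$ are safe, and that a marked $u$ satisfies
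\begin{equation}\label{eq:inv}
W_u(0)>0\qquad\text{or}\qquad Z^u\le[W_u]^+-\varepsilon.
\end{equation}
Assume this for the children of $u$, and consider the inputs used in the first part of step $u$. The unmarked ones are positive on $(0,\infty)$ by Lem.~\ref{lem:sweep}(a,b) and Lem.~\ref{lem:W}(c). There are two cases.

\smallskip\noindent
\underline{Case I} (all marked inputs are positive at $\theta_u$): Lem.~\ref{lem:sweep}(c) forces $\theta_u=0$. Nothing is raised, and $u$ is safe because $G_i^u(0)\le0$. If $u$ is marked, it has a marked input, which is positive at $0$. Lem.~\ref{lem:W}(c) gives $W_u(0)>0$.

\smallskip\noindent
\underline{Case II} (some marked input is at most $0$ at $\theta_u$): Suppose first that it belongs to a flow $i$, so that $\alpha_i(\theta_u)\le c_i$. By sub-additivity, $e_i(y)=\alpha_i(y)-c_i$ for $y>\theta_u$. Eq.~\eqref{eq:arr} gives
\[
G_i^u(\theta_u)\le-\varepsilon,\qquad G_i^u(y)\le e_i(y)-\varepsilon\quad(y>\theta_u).
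\]
Suppose instead that it belongs to a child $w$. Then $W_w(0)\le0$, so $w$ satisfies the second alternative of Eq.~\eqref{eq:inv}. Since $W_w$ is positive on $(\theta_w,\infty)$, we have $\theta_w\ge\theta_u$. Thus nothing in $T_w$ is raised, and
\[
Z^w(\theta_u)\le-\varepsilon,\qquad Z^w(y)\le W_w(y)-\varepsilon\quad(y>\theta_u).
\]
In both situations, some of the numbers $G_j^u(\theta_u)$ sum to at most $-\varepsilon$. By FIFO, none of them is positive. So $u$ is safe and $G^u\le-\varepsilon$ on $[0,\theta_u]$. Every raised server $z$ is safe too, because $G_j^z(\theta_u)\le G_j^u(\theta_u)\le0$. We may therefore apply Eq.~\eqref{eq:weak} to all other inputs and obtain $G^u\le g_u-\varepsilon$ on $(\theta_u,\infty)$. Eq.~\eqref{eq:srv} now gives $Z^u\le[W_u]^+-\varepsilon$.

\smallskip
This proves the claim. The root is marked and $Z^\rho(0)=0$, so either alternative of Eq.~\eqref{eq:inv} yields $W_\rho(0)>0$. \qed
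\end{proof}

No backlog $\bar q_i$ exceeds $\sup\alpha_i$, so the restriction on $c_i$ loses nothing. Taking $F=\{i\}$ shows that $q_i^*$ is also the supremum of the end-to-end backlog $\bar q_i$.

\subsection{Optimal Parameters for a Flow of Interest}

Let flow $1$ be the foi, with path $u_1,\dots,u_n=\rho$. The traffic that joins it at $u_j$ has the arrival curve
\[
\chi_j=\sum_{i\in I_{u_j}\setminus\{1\}}\alpha_i+\sum_{w\in C_{u_j}\setminus\{u_{j-1}\}}\aout_w,
\]
where no child is excluded for $j=1$. For $\theta\in(\R^+)^n$, the nested residual service curve of \cite{LMMS} is $\beta_\theta^1=\psi_1$, where
\[
\psi_{n+1}=\delta_0,\qquad \psi_j=(\beta_{u_j}\otimes\psi_{j+1})\ominus_{\theta_j}\chi_j.
\]
For one server, this is the family studied in \cite{WHS}. For a number $0\le c<\sup\alpha_1$, let $U_0=\alpha_1-c$ and, for $j=1,\dots,n$,
\begin{equation}\label{eq:path}
\begin{aligned}
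\theta_j&=\inf\{x\ge0:U_{j-1}(x)>0\},\\
U_j(x)&=\sup_{y\ge x,\ y>\theta_j}\{U_{j-1}(y)+\chi_j(y-\theta_j)-\beta_{u_j}(y-x)\}.
\end{aligned}
\end{equation}

\begin{thm}[Optimal Parameters and Tightness]\label{thm:theta}
In a stable FIFO sink tree as in Section~\ref{sec:model},
\[
q_1^*=\min_{\theta\in(\R^+)^n}v(\alpha_1,\beta_\theta^1).
\]
For $0\le c<\sup\alpha_1$, we have $q_1^*\le c$ if and only if $U_n(0)\le0$. The minimum is attained by the parameters of Eq.~\eqref{eq:path} for $c=q_1^*$, unless $q_1^*=\sup\alpha_1$, in which case every $\theta$ attains it.
\end{thm}

\begin{proof}
By Thm.~\ref{thm:basic}, Lem.~\ref{lem:fifo} and downward induction, $\psi_j$ is offered to the aggregate $J_{u_{j-1}}$ from the input of $u_j$ to the exit, and $\psi_1$ is offered to the foi. Hence $q_1^*\le v(\alpha_1,\beta_\theta^1)\le\sup\alpha_1$ for every $\theta$. This settles the case $q_1^*=\sup\alpha_1$.

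Next, we check that Eq.~\eqref{eq:path} is the sweep for the thresholds $(c,0,\dots,0)$, with $U_j=W_{u_j}$. In step $u_j$, all inputs other than $U_{j-1}$ are positive on $(0,\infty)$, so the sweep sets $\theta_{u_j}=\theta_j$. For $j\ge2$, $U_{j-1}$ is positive on $(\theta_{j-1},\infty)$, so $\theta_j\le\theta_{j-1}$. Thus step $u_j$ affects only the side branches at $u_j$, whose parameters go from $0$ to $\theta_j$. For a side child $w$, subtracting $\theta_j$ from all entries of a witness and using Lem.~\ref{lem:W}(a) gives $W_w(y)=\aout_w(y-\theta_j)$ for $y>\theta_j$. Each cross flow $i$ entering at $u_j$ has $e_i(y)=\alpha_i(y-\theta_j)$. Finally, $\alpha_1(\theta_1)\le c$ by left-continuity, so $e_1=U_0$ on $(\theta_1,\infty)$ by sub-additivity. Eq.~\eqref{eq:rec} thus becomes Eq.~\eqref{eq:path}, and Thm.~\ref{thm:main} shows that $q_1^*\le c$ if and only if $U_n(0)\le0$.

Now let $U_n(0)\le0$, which means $U_n\le\psi_{n+1}$. We show that $U_j\le\psi_{j+1}$ implies $U_{j-1}\le\psi_j$. For $y>\theta_j$ and $0\le x\le y$, Eq.~\eqref{eq:path} gives
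\[
U_{j-1}(y)+\chi_j(y-\theta_j)\le\psi_{j+1}(x)+\beta_{u_j}(y-x).
\]
Taking the infimum over $x$ yields $U_{j-1}(y)\le\psi_j(y)$. For $y\le\theta_j$, we need $U_{j-1}(y)\le0$. If $\theta_j>0$, this follows from the choice of $\theta_j$ and lower semi-continuity. If $\theta_j=0$, Lem.~\ref{lem:W}(c) gives $U_{j-1}(0)\le U_j(0)\le\psi_{j+1}(0)=0$.

We conclude that $\alpha_1-c\le\psi_1$, that is, $v(\alpha_1,\beta_\theta^1)\le c$. Choosing $c=q_1^*$ completes the proof. \qed
\end{proof}

\begin{rem}
Take one server and a strictly increasing concave $\alpha_1$. For $\theta>0$ and $c=\alpha_1(\theta)$, the test $U_1(0)\le0$ reads
\[
\sup_{y>\theta}\{\alpha_1(y)+\alpha_2(y-\theta)-\beta(y)\}\le\alpha_1(\theta).
\]
The point at which this starts to hold is the first intersection of \cite[Thm.~19]{WHS}. By Thm.~\ref{thm:theta}, no analysis within this model can improve the resulting bound.
\end{rem}

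\begin{rem}
The theorem also gives the smallest output arrival curve. For $\tau>0$, append a new root with service curve $\delta_\tau$. The backlog of the foi there is at most $D_1^\rho(t)-D_1^\rho(t-\tau)$, with equality if the new root delays all data by $\tau$. So $q_1^*$ in the extended tree is the supremum of the output of the foi over intervals of length $\tau$.
\end{rem}

\begin{rem}
Tightness can fail as soon as one cross flow leaves early. The same is known for delays \cite{BLMS}. Let a foi with $\alpha_1(t)=\min\{3t,18\}$ cross two servers with $\beta(t)=2t$, and let a flow with arrival curve $\gamma_{1,0}$ cross only the first. The residual curve $\psi_\theta$ at the first server equals $t+\theta$ for $t>\theta$. Hence
\[
\psi_\theta\otimes\beta(6)\le\min\{2[6-\theta]^+,\,6+\theta\}\le8,
\]
and every $\theta$ gives an end-to-end bound of at least $10$.

On the other hand, Thm.~\ref{thm:basic} bounds the end-to-end backlog by
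\[
\sup_{x\ge0}\ \inf_{\theta\ge0}\{\alpha_1\oslash\psi_\theta(x)-2x\}.
\]
For $x\le6$, choose $\theta=(6-x)/2$. From $\alpha_1(t)\le\min\{3t,12+t\}$ we get $\alpha_1\oslash\psi_\theta(x)\le9+3x/2$. For $x>6$, the same bound follows from $\alpha_1\le18$. So the backlog never exceeds $9$.
\end{rem}

\section{Efficient Calculation of the Backlog Region}\label{sec:lp}

In this section, each $\alpha_i$ is a minimum of token buckets, and each $\beta_u$ is a maximum of rate-latency curves $R[t-T]^+$. Let $N$ be the total number of these pieces. Let $\hat\alpha_i$ agree with $\alpha_i$ on $(0,\infty)$ and satisfy $\hat\alpha_i(0)=\alpha_i(0^+)$.

We use the variables $c_i$, $\theta_u$, and $x_w^u$ for $w\in T_u$, with the conventions $\theta_{p(\rho)}=0$ and $x^u_{p(u)}=\theta_{p(u)}$. For every server $u$, we require
\begin{gather}
\theta_u\ge\theta_{p(u)},\qquad 0\le c_i\le\hat\alpha_i(\theta_u)\quad(i\in I_u),\label{eq:l1}\\
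x_w^u\ge\theta_w,\qquad x_w^u\ge x^u_{p(w)}\quad(w\in T_u),\label{eq:l2}\\
\sum_{w\in T_u}\Big(\sum_{i\in I_w}\min\{\hat\alpha_i(x_w^u-\theta_w),\,\hat\alpha_i(x_w^u)-c_i\}-\beta_w(x_w^u-x^u_{p(w)})\Big)\ge0.\label{eq:l3}
\end{gather}
With one auxiliary variable for each minimum and each term $\beta_w(\cdot)$, these constraints become linear. A server lies in at most $H$ subtrees, so there are $O(HN)$ variables and inequalities. The dates play the same role as in \cite{BS,B22}, but no integer variables are needed for exactness.

\begin{thm}[Backlog Region]\label{thm:lp}
In a stable FIFO sink tree with PWL concave arrival curves and PWL convex service curves, $\mathcal Q$ is the set of vectors $c$ for which Eqs.~\eqref{eq:l1}--\eqref{eq:l3} are feasible. In particular, the worst case of any weighted sum of per-flow backlogs at the root is the value of one linear program with $O(HN)$ variables and constraints.
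\end{thm}

\begin{proof}
Let $P$ be the set of these vectors. It is a projection of a polyhedron and hence closed. It contains $0$, as does $\mathcal Q$.

Replace $\alpha_i$ by $\hat\alpha_i$ in Def.~\ref{def:W} and allow $x_w=\theta_w$. This does not change $W_u$: the value is now continuous, and adding a small constant to all entries restores $x_w>\theta_w$. So $W_u$ is the supremum of a jointly concave function under linear constraints, and it is jointly concave in $(x,\theta,c)$.

\smallskip\noindent
\underline{$\mathcal Q\subseteq P$}: Let $q\ne0$ be an attained backlog vector, and let $0<\lambda<1$. Apply Thm.~\ref{thm:main} with $c=\lambda q$ and $F=\{i:q_i>0\}$. By Lem.~\ref{lem:strict}, there is a strict vector $\theta$, and it satisfies Eq.~\eqref{eq:l1}. We choose the $x^u$ from the leaves to the root. If $\theta_u>\theta_{p(u)}$, let $x^u$ be a witness of positive value for $(u,\theta_{p(u)})$. Otherwise, put $x_u^u=\theta_u$ and copy $x^z$ on the subtree of each child $z$. In this case, the left side of Eq.~\eqref{eq:l3} is the sum of the left sides of the children and of the terms $\min\{\hat\alpha_i(0),\hat\alpha_i(\theta_u)-c_i\}\ge0$. Thus $\lambda q\in P$, and $q\in P$ because $P$ is closed.

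\smallskip\noindent
\underline{$P\subseteq\mathcal Q$}: Let $(c,\theta,x)$ be feasible with $c\ne0$. Eq.~\eqref{eq:l3} for the root and Lem.~\ref{lem:W}(a) give $Q_\rho\ge\sum_ic_i>0$. Fix $0<\lambda<1$ and consider the thresholds $\lambda c$ with the parameters $\lambda\theta$. Concavity between $(\theta_{p(u)},\theta,c)$ and the origin gives
\[
W_u(\lambda\theta_{p(u)})\ge(1-\lambda)Q_u\ge0,
\]
and in particular $W_\rho(0)>0$. Likewise, $\hat\alpha_i(\lambda\theta_u)\ge\lambda c_i$ for $i\in I_u$. So every input of $u$, read with $\hat\alpha_i$, is concave and non-negative at $\lambda\theta_u$.

Every input is also positive for large arguments. For a flow, this holds because $\lambda c_i<\sup\alpha_i$. For a child, it follows from Lem.~\ref{lem:W}(c) by induction from the leaves. By concavity, all inputs of $u$ are then positive on $(\lambda\theta_u,\infty)$, so $\lambda\theta$ is consistent. Thm.~\ref{thm:main}, with $F$ the set of all flows, shows that $\lambda c$ is attained. Hence $c\in\mathcal Q$. \qed
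\end{proof}

Weights in $\{0,1\}$ give the exact size of a buffer shared by any group of flows, even if they enter the tree at different servers. For the setting of \cite{WHS}, the program has constant dimension.

\begin{cor}\label{cor:single}
Consider one stable FIFO server with PWL convex service curve $\beta$, a PWL concave foi curve $\alpha_1$, and a PWL concave curve $\alpha_2$ for the aggregated cross traffic, with $N$ pieces in total. Then $q_1^*$ and an optimal $\theta$ can be computed with $O(N)$ arithmetic operations.
\end{cor}

\begin{proof}
Lowering the thresholds of the cross traffic to $0$ preserves feasibility. By Thm.~\ref{thm:lp}, $q_1^*$ is therefore the largest $c\ge0$ subject to $0\le\theta\le x$ and
\begin{gather*}
c\le\hat\alpha_1(\theta),\qquad y_1\le\hat\alpha_1(x-\theta),\qquad y_1+c\le\hat\alpha_1(x),\\
y_2\le\hat\alpha_2(x-\theta),\qquad y_1+y_2\ge\beta(x).
\end{gather*}
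This linear program has five variables and $O(N)$ constraints. Megiddo \cite{Meg} showed that linear programs with a fixed number of variables can be solved with a linear number of operations. By Thm.~\ref{thm:theta}, $\theta=\inf\{x:\alpha_1(x)>q_1^*\}$ is optimal if this set is non-empty, and every $\theta$ is optimal otherwise. \qed
\end{proof}

If the cross flows are given separately, their sum is obtained by sorting the breakpoints, in $O(N\log N)$ operations.

\section{Application to the Segregation Penalty}\label{sec:penalty}

If every flow has its own queue at the root, the total space needed is $\sum_iq_i^*$. The \emph{segregation penalty} of \cite{WHS} is the relative excess of this sum over the aggregate bound $Q_\rho$. We show that it is bounded independently of the number of flows and of the load.

\begin{thm}[Segregation Penalty]\label{thm:penalty}
In a stable FIFO sink tree of depth $H$ whose service curves are finite, convex and not identically zero,
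\[
\sum_{i=1}^mq_i^*\le(H+1)\,Q_\rho.
\]
For every $H$, the factor $H+1$ is best possible, even for tandems with token-bucket arrival curves and constant-rate service curves.
\end{thm}

\begin{proof}
Each $\beta_u$ is continuous, super-additive and unbounded. Choose $d_u\ge0$ with $\beta_u(d_u)=Q_u$. For $s>d_u$,
\[
\beta_u(s)\ge\beta_u(s-d_u)+Q_u\ge\ain_u(s-d_u).
\]
Hence $A^u(t-s)+\beta_u(s)\ge A^u(t-d_u)$ for all $s\ge0$, and so $D^u(t)\ge A^u(t-d_u)$. By FIFO, this inequality holds for each flow separately. With $X_{p(\rho)}=0$ and $X_u=X_{p(u)}+d_u$, we obtain $q_i^*\le\alpha_i(X_u)$ for $i\in I_u$.

For $c=0$, $\theta=0$ and any $\eta>0$, the family $(X_u+\eta)_u$ is a witness for $(\rho,0)$. Its value is at most $Q_\rho$ by Lem.~\ref{lem:W}(a). Letting $\eta\to0$ gives
\[
\sum_iq_i^*\le\sum_u\sum_{i\in I_u}\alpha_i(X_u)\le Q_\rho+\sum_u\beta_u(d_u)=Q_\rho+\sum_uQ_u.
\]
For every $y>0$, we have $Q_u\ge\ain_u(y)-\beta_u(y)\ge\sum_{w\in C_u}Q_w-\beta_u(y)$. Thus $Q_u\ge\sum_{w\in C_u}Q_w$, and each of the $H$ levels of the tree contributes at most $Q_\rho$ to $\sum_uQ_u$. This proves the bound.

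For sharpness, take a tandem of servers $1,\dots,H$ and a number $K>1$. Let $r_k=K^k$ and $R_k=r_1+\dots+r_k$. Server $k$ has the service curve $R_kt$, and a flow with arrival curve $\gamma_{r_k,0}$ enters there. One more flow, with arrival curve $\gamma_{0,1}$, enters at server $1$. Then $\ain_k=\gamma_{R_k,1}$, and $Q_\rho=1$.

Take the flow $\gamma_{r_k,0}$ as the foi. In Eq.~\eqref{eq:path}, we have $\chi_1=\gamma_{R_k-r_k,1}$ and $\theta_1=c/r_k$, so $U_1(0)=1-cR_k/r_k$. Once $U_1(0)$ is positive, all later parameters vanish and $U_n(0)\ge U_1(0)$ by Lem.~\ref{lem:W}(c). By Thm.~\ref{thm:theta}, the worst-case backlog of this flow is at least $r_k/R_k\ge1-1/K$. For the flow $\gamma_{0,1}$ and $c<1$, we have $\theta_1=0$ and $U_1(0)\ge1-c$, so its worst-case backlog is $1$. The sum is at least $1+H(1-1/K)$, which tends to $H+1$ as $K\to\infty$. \qed
\end{proof}

In particular, the penalty at the single server of \cite{WHS} never exceeds $100\%$.

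\section{Conclusion}

In this paper, we determined which per-flow backlogs can occur together in a stable FIFO sink tree. For a single flow, the best nested residual service curve gives the worst case under sub-additive arrival curves, and its parameters follow from an explicit recursion. For PWL concave and convex curves, one linear program of polynomial size describes the backlog region. For convex service curves, the cost of separate queues is bounded sharply in terms of the depth.

Our worst cases use fluid data and let servers run faster than their service curves. With packets, link shaping or strict service curves, the bounds remain valid for every trajectory that meets our assumptions, but we do not claim that they stay tight. Exact per-flow backlogs in these models, and efficient exact methods for cross flows that leave early, are left open.

\begin{thebibliography}{99}

\bibitem{BLMS}
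Bisti, L., Lenzini, L., Mingozzi, E., Stea, G.: Estimating the worst-case delay in FIFO tandems using network calculus. In: Proc. ValueTools (2008)

\bibitem{B18}
Bouillard, A.: Stability and performance guarantees in networks with cyclic dependencies. arXiv:1810.02623 (2018)

\bibitem{B22}
Bouillard, A.: Trade-off between accuracy and tractability of network calculus in FIFO networks. Performance Evaluation \textbf{153} (2022). arXiv:2010.09263

\bibitem{BBC}
Bouillard, A., Boyer, M., Le Corronc, E.: Deterministic Network Calculus: From Theory to Practical Implementation. Wiley (2018)

\bibitem{BS}
Bouillard, A., Stea, G.: Exact worst-case delay in FIFO-multiplexing feed-forward networks. IEEE/ACM Transactions on Networking \textbf{23}(5), 1387--1400 (2015)

\bibitem{CEL}
Cholvi, V., Echag\"ue, J., Le Boudec, J.Y.: Worst case burstiness increase due to FIFO multiplexing. Performance Evaluation \textbf{49}, 491--506 (2002)

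\bibitem{Cruz}
Cruz, R.L.: SCED+: Efficient management of quality of service guarantees. In: Proc. IEEE INFOCOM, pp. 625--634 (1998)

\bibitem{GLB}
Ghiassi-Farrokhfal, Y., Liebeherr, J., Burchard, A.: Statistical analysis of link scheduling on long paths. arXiv:1101.1237 (2011)

\bibitem{LBT}
Le Boudec, J.Y., Thiran, P.: Network Calculus: A Theory of Deterministic Queuing Systems for the Internet. Springer (2001)

\bibitem{LMMS}
Lenzini, L., Martorini, L., Mingozzi, E., Stea, G.: Tight end-to-end per-flow delay bounds in FIFO multiplexing sink-tree networks. Performance Evaluation \textbf{63}, 956--987 (2006)

\bibitem{Meg}
Megiddo, N.: Linear programming in linear time when the dimension is fixed. Journal of the ACM \textbf{31}(1), 114--127 (1984)

\bibitem{Sch}
Scheffler, A.: LUDB++: Enabling LUDB for the analysis of shaped feedforward FIFO networks using network calculus. arXiv:2605.08944 (2026)

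\bibitem{WHS}
Wildberger, L., Hamscher, A., Schmitt, J.B.: Minimal per-flow backlog bounds at an aggregate FIFO server under piecewise-linear arrival curves. arXiv:2506.16914 (2025)

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:bg} (Network Calculus Background)}

\subsubsection*{Proof of Lem.~\ref{lem:fifo}.}
We include the classical argument because we apply it to non-monotone curves. Write $A=A_1+A_2$, $D=D_1+D_2$ and $\psi=\beta\ominus_\theta\alpha_2$, and fix $t$. If $D_1(t)\ge A_1(t-\theta)$, then $D_1(t)\ge A_1\otimes\psi(t)$ because $\psi(\theta)=0$.

Otherwise, FIFO gives $D_2(t)\le A_2(t-\theta)$, and so $D(t)<A(t-\theta)$. For $0<\eta<A(t-\theta)-D(t)$, choose $s\ge0$ with $A(t-s)+\beta(s)\le D(t)+\eta$. Then $s>\theta$, and
\[
D_1(t)+\eta\ge A_1(t-s)+\beta(s)-\alpha_2(s-\theta).
\]
Also $A(t-s)\le D(t)+\eta$, so comparability gives $A_1(t-s)\le D_1(t)+\eta$. Together, these yield $D_1(t)+\eta\ge A_1(t-s)+\psi(s)$. Let $\eta\to0$. \qed

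\section{Proofs for Section~\ref{sec:exact} (Derivation of Exact Backlog Bounds and Optimal $\theta$ Parameters)}

\subsubsection*{Proof of Lem.~\ref{lem:W}.}
(a) For $c=0$ and $\theta=0$, induction in Eq.~\eqref{eq:rec} gives $g_u=\ain_u$ on $(0,\infty)$ and $W_u=\aout_u$ there. Excluding $y=0$ does not change the supremum that defines $Q_u$, because $\beta_u(0^+)=0$. Other choices of $c$ and $\theta$ have fewer witnesses and smaller $e_i$.

(b) Take a witness for $(u,x)$ and add $x'-x$ to all its entries. This leaves the arguments of all $\beta_w$ unchanged. If $x'\ge x$, the result is a witness for $(u,x')$ of no smaller value. If $(x',\theta',c')$ is close to $(x,\theta,c)$, the result is a witness for the new data, because the inequalities $x_w>\theta_w$ are strict. Its value is lower semi-continuous in $(x',\theta',c')$, since each $\alpha_i$ is non-decreasing and left-continuous. Taking suprema proves both claims.

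(c) For $y>\theta_u$, all terms of $g_u(y)$ are positive, and there is at least one term. Thus $W_u(y)\ge g_u(y)>0$. If $\theta_u=0$, then $g_u$ is the sum of the inputs. For each input $\varphi$ and each $y>0$, we get $W_u(0)\ge\varphi(y)-\beta_u(y)\ge\varphi(0)-\beta_u(y)$. Let $y\to0$. \qed

\subsubsection*{Proof of Lem.~\ref{lem:sweep}.}
(a) We use induction along the sweep. All inputs of $u$ are non-decreasing and eventually positive, by $c_i<\sup\alpha_i$ and Lem.~\ref{lem:W}(c). So $\theta_u$ is finite, and the inputs are positive on $(\theta_u,\infty)$ before the raising. The raising makes the parameters on $T_u$ ordered. If a server other than $u$ is not raised, then nothing in its subtree changes.

Now go through the raised servers and $u$, starting from the leaves. Each of them has the parameter $\theta_u$. An input that belongs to a flow or to an unraised child is unchanged, and it is positive on $(\theta_u,\infty)$ because it was so before. The input of a raised child is positive on $(\theta_u,\infty)$ by Lem.~\ref{lem:W}(c). This proves consistency.

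(b) By induction and Lem.~\ref{lem:W}(c), all inputs in $T_u$ are positive on $(0,\infty)$.

(c) At every $x<\theta_u$, some input is at most $0$. There are finitely many inputs and they are monotone, so one of them is at most $0$ on all of $[0,\theta_u)$. By lower semi-continuity, it is at most $0$ at $\theta_u$. \qed

\subsubsection*{Proof of Lem.~\ref{lem:strict}.}
Let $\mu_1<\dots<\mu_k$ be the distinct entries of the consistent vector. We keep a list of strict inequalities, which initially contains only $W_\rho(0)>0$. For $\ell=1,\dots,k$ in turn, increase all entries equal to $\mu_\ell$ by the same $\eta_\ell>0$. Choose $\eta_\ell$ so small that $\mu_\ell+\eta_\ell<\mu_{\ell+1}$ if $\ell<k$, and that all listed inequalities remain true. This is possible by Lem.~\ref{lem:W}(b).

Let $u$ be a server whose parameter has just been increased. Consistency of the original vector gives $\alpha_i(\theta_u)>c_i$ for $i\in I_u$. It also gives $W_w(\theta_u)>0$ for each child $w$ with $\theta_w>\theta_u$, because no parameter in $T_w$ has changed yet. Add these inequalities to the list. After round $k$, the vector is ordered, $\theta_\rho>0$, and the list contains every inequality required for strictness. \qed

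\subsubsection*{Proof of Lem.~\ref{lem:attain}.}
Let $\theta$ be strict. For every $u$ with $\theta_u>\theta_{p(u)}$, fix a witness of positive value for $(u,\theta_{p(u)})$. Let $M$ exceed all entries of these witnesses and all parameters.

\emph{Arrivals.} For $\eta>0$ and $x\in\R$, put
\[
\tilde\alpha_i(x)=\frac1\eta\int_{x-\eta}^x\alpha_i(s)\,ds.
\]
This function is continuous and vanishes for $x\le0$. By sub-additivity, its increments over intervals of length $s$ lie in $[0,\alpha_i(s)]$. By left-continuity, it converges to $\alpha_i$ pointwise as $\eta\to0$. Define $\tilde e_i$ on $\R$ by Eq.~\eqref{eq:e} with $\tilde\alpha_i$ in place of $\alpha_i$. Choose $\eta<\theta_\rho$ so small that
\begin{itemize}
\item $\tilde\alpha_i(\theta_u)>c_i$ for all $u$ and $i\in I_u$;
\item all entries of the fixed witnesses satisfy $x_w>\theta_w+\eta$;
\item these witnesses keep a positive value when $e_i$ is replaced by $\tilde e_i$.
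\end{itemize}
For $i\in I_u$, let
\[
L_i=\tilde e_i(M),\qquad A_i(t)=L_i-\tilde e_i(\min\{-t,M\}).
\]
The bound on the increments is preserved by shifts and minima. So $A_i$ is a bounded continuous process with arrival curve $\alpha_i$. Since $\tilde e_i(\theta_u)=0$ and $\tilde e_i(0)=-c_i$, we have
\begin{equation}\label{eq:Ai}
A_i(-\theta_u)=L_i,\qquad A_i(0)=L_i+c_i.
\end{equation}

\emph{Departures.} Let $L^u=\sum_{i\in J_u}L_i$ and $\kappa(t)=\min\{1,[1+t/\eta]^+\}$. The ramp $\kappa$ is $0$ for $t\le-\eta$ and $1$ for $t\ge0$. From the leaves to the root, define
\begin{equation}\label{eq:D}
D^u(t)=\max\big\{A^u\otimes\beta_u(t),\ \kappa(t+\theta_{p(u)})\min\{A^u(t),L^u\},\ \kappa(t)A^u(t)\big\},
\end{equation}
omitting the third term for $u=\rho$. The server thus works as slowly as it may, releases its old data just before time $-\theta_{p(u)}$, and, unless it is the root, empties just before time $0$.

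The process $A^u$ is bounded and continuous, hence uniformly continuous, and $A^u\otimes\beta_u$ has the same modulus of continuity. So $D^u$ is a bounded continuous process with $A^u\otimes\beta_u\le D^u\le A^u$. For each $t$, choose $t'\le t$ with $A^u(t')=D^u(t)$, and put $D_i^u(t)=A_i^u(t')$. These values do not depend on the choice of $t'$. They are non-decreasing and continuous in $t$, and the server is FIFO. We have obtained a continuous trajectory.

\emph{The old data can be held.} We show that
\begin{equation}\label{eq:hold}
A^u\otimes\beta_u(-\theta_{p(u)})<L^u\qquad\text{if }\theta_u>\theta_{p(u)}.
\end{equation}
Let $(x_w)$ be the witness fixed for $u$. For $w\in T_u$ and $z\in C_w$, both ramps in $D^z$ vanish at time $-x_w<-\theta_w-\eta$. Hence $D^z(-x_w)\le A^z(-x_z)+\beta_z(x_z-x_w)$, and
\[
L^w-A^w(-x_w)\ge\sum_{i\in I_w}\tilde e_i(x_w)+\sum_{z\in C_w}\big(L^z-A^z(-x_z)-\beta_z(x_z-x_w)\big).
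\]
Summing over $w\in T_u$ shows that $L^u-A^u(-x_u)-\beta_u(x_u-\theta_{p(u)})$ is at least the value of the witness with $\tilde e_i$ in place of $e_i$. That value is positive, which proves Eq.~\eqref{eq:hold}.

\emph{The backlog at time $0$.} We prove by induction from the leaves that
\[
A_i^u(-\theta_u)=D_i^u(-\theta_{p(u)})=L_i\qquad(i\in J_u).
\]
The identity for $A_i^u$ follows from Eq.~\eqref{eq:Ai} and the induction hypothesis. Now evaluate Eq.~\eqref{eq:D} at $t=-\theta_{p(u)}$. The first term is at most $L^u$: this is Eq.~\eqref{eq:hold} if $\theta_u>\theta_{p(u)}$, and it follows from $A^u\otimes\beta_u\le A^u$ otherwise. The second term equals $L^u$. The third term, if present, vanishes because $\theta_{p(u)}\ge\theta_\rho>\eta$. So $D^u(-\theta_{p(u)})=A^u(-\theta_u)$, and the definition of $D_i^u$ completes the induction.

In particular, $D_i^\rho(0)=L_i$. All servers other than the root are empty at time $0$, so $A_i^\rho(0)=A_i(0)=L_i+c_i$. Thus $q(0)=\bar q(0)=c$. \qed

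\end{document}
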